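# Asymptotically Tight Bounds on Outer Diversity of Condorcet Domains with Limited Never-Middle Conditions or Size

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Outer diversity measures how close a uniformly random ranking is, on average, to a given preference domain. We determine, as the number $m$ of candidates grows, the highest outer diversity of a Condorcet domain in which at most a fraction $\nu$ of the triples satisfy a never-middle condition. The answer is an explicit curve, which equals $(1+2\nu)/6$ for $\nu\ge 1/4$ and behaves like $\sqrt{\nu}/2$ near zero. Every value between zero and this curve is a limit for maximal Condorcet domains. We also determine the highest limiting outer diversity of (not necessarily maximal) Condorcet domains with at most $2^{\alpha m}$ votes, for each fixed $\alpha\geq 0$.

## 1 Introduction

We ask how diverse a Condorcet domain can be if it has only a limited number of never-middle conditions, or only a limited number of votes. We first describe these notions informally and recall where the two questions come from.

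A preference domain is a set of admissible rankings of the candidates. It is a Condorcet domain if majority voting among an odd number of its members never creates a cycle. This happens exactly when, in each triple of candidates, some candidate is barred from the top, the middle, or the bottom position [Sen, 1966]. Single-peaked preferences [Black, 1958] are governed by never-bottom conditions, and group-separable ones [Inada, 1964] by never-middle conditions. Outer diversity, due to Faliszewski et al. [2026a], is a number between $0$ and $1$ that is high when few swaps suffice to bring a typical ranking into the domain.

The closest work to ours is that of Faliszewski et al. [2026b]. They found the limit of outer diversity for three kinds of Condorcet domains. It is $1/2$ for the caterpillar group-separable domain, $0$ for the balanced one, and $0$ for single-crossing domains (indeed, for all domains of polynomial size). They left the single-peaked domain open and conjectured that the caterpillar is the most diverse Condorcet domain.

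They also examined all maximal Condorcet domains with six candidates. There, outer diversity is correlated strongly with the number of never-middle conditions and weakly with the number of votes, with Pearson coefficients $0.714$ and $0.345$. Their theorems give no upper bound for a general Condorcet domain in terms of never-middle conditions, or in terms of size once the size is exponential.

Without the Condorcet requirement, the trade-off between size and outer diversity is the rate-distortion problem for the swap distance, studied by Farnoud et al. [2014] and Wang et al. [2015].

**Contributions.** We extend the above limits to asymptotically tight bounds for all Condorcet domains. The limits $0$ and $1/2$ become the endpoints of two explicit increasing curves, $\Phi$ and $\Psi$.

1. If a fraction $\nu$ of the triples satisfy a never-middle condition, then outer diversity is at most $\Phi(\nu)+o(1)$. For each $\nu\in[0,1]$, maximal Condorcet domains attain every limit in $[0,\Phi(\nu)]$ (Theorems 4.1 and 4.3).
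2. If the domain has at most $2^{\alpha m}$ votes, then outer diversity is at most $\Psi(\alpha)+o(1)$. For each fixed $\alpha\ge0$, subdomains of the caterpillar attain this value in the limit (Theorem 4.4).

Both upper bounds follow from one structural result (Theorem 3.1). It says that, up to a vanishing error, all the diversity of a Condorcet domain comes from candidates that jump over large blocks of other candidates. The endpoint cases show that outer diversity of the single-peaked domain tends to $0$ and that no Condorcet domain exceeds $1/2+o(1)$. We do not decide whether the caterpillar is exactly optimal for every $m$. Complete proofs are in Appendix A.

## 2 Preliminaries

Let $C$ be a set of $m\ge3$ candidates. A *vote* is a linear order $\succ$ over $C$. For a vote $v$, we let $v_{ab}=+1$ if $v$ ranks $a$ above $b$, and $v_{ab}=-1$ otherwise. We abbreviate the pair $\{a,b\}$ to $ab$. Throughout,
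$$\varepsilon=\varepsilon_m=(\ln m/m)^{1/6},$$
and all constants hidden by $O(\cdot)$ are absolute.

### 2.1 Domains

A *domain* $D$ is a nonempty set of votes. A member of a triple of candidates is *never-top* (*never-middle*, *never-bottom*) if no vote of $D$ ranks it first (second, last) within this triple. We use the characterization of Sen [1966] as a definition: $D$ is a *Condorcet domain* if every triple satisfies one of these conditions. It is *maximal* if no other Condorcet domain over $C$ contains it. We write $\mathrm{nm}(D)$ for the fraction of the $\binom m3$ triples that satisfy a never-middle condition in $D$.

**Single-Peaked (SP).** The candidates lie on a line. The domain $\mathrm{SP}_m$ contains the votes in which the top $k$ candidates form an interval for every $k$.

**Group-Separable (GS).** Let $T$ be an ordered binary tree whose leaves are the candidates. Its *frontier* lists the leaves from left to right. The domain $\mathrm{GS}(T)$ contains the votes in which the leaves below each node are consecutive. On each triple, it realizes exactly the four orders allowed by one never-middle condition. We get $\mathrm{GS/cat}_m$ if every internal node has a leaf child, and $\mathrm{GS/bal}_m$ if the depths of the leaves differ by at most one.

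### 2.2 Outer Diversity

The distance $\mathrm{swap}(u,v)$ counts the pairs on which $u$ and $v$ disagree. Let
$$\langle u,v\rangle=\sum_{\{a,b\}\subseteq C}u_{ab}v_{ab}=\binom m2-2\,\mathrm{swap}(u,v).$$
For a uniformly random vote $u$, the *outer diversity* of $D$ is
$$\text{out-div}(D)=1-\frac{2\,\mathbb E\min_{v\in D}\mathrm{swap}(u,v)}{\binom m2}=\frac{\mathbb E\max_{v\in D}\langle u,v\rangle}{\binom m2}.$$

We generate $u$ by drawing independent utilities $x_c$, $c\in C$, uniformly from $[-1,1]$ and sorting them decreasingly. Given $x_c$, the signs $u_{cy}$, $y\neq c$, are independent with mean $x_c$. By the Cauchy–Schwarz inequality, for each $P\subseteq C\setminus\{c\}$,
$$\mathbb E\Big|\sum_{y\in P}u_{cy}-|P|\,x_c\Big|\le\sqrt m. \tag{1}$$

In $\mathrm{GS}(T)$, the children of different nodes are ordered independently. So $\binom m2\,\text{out-div}(\mathrm{GS}(T))$ is a sum over the internal nodes, where each term depends only on the numbers of leaves below the two children. We also use the following facts [Faliszewski et al., 2026b, Theorem 4.6 and Corollary 4.9]:
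$$\tfrac12\le\text{out-div}(\mathrm{GS/cat}_m)\le\tfrac12+\tfrac1m,\qquad \lim_{m\to\infty}\text{out-div}(\mathrm{GS/bal}_m)=0. \tag{2}$$

## 3 Outer Diversity of Arbitrary Condorcet Domains

The caterpillar is diverse because each candidate can be placed above or below all the candidates that lie deeper in the tree. We show that, asymptotically, moves of this kind are the only source of diversity in a Condorcet domain.

A *star system* of $D$ is a family of sets $P_c\subseteq C\setminus\{c\}$, $c\in C$, such that:

- we never have both $y\in P_c$ and $c\in P_y$, and
- each $v\in D$ ranks $c$ either above all of $P_c$ or below all of $P_c$.

We write $s_c(v)=+1$ in the former case (including the case of empty $P_c$) and $s_c(v)=-1$ otherwise. The *graph* of the system has an edge $cy$ for each $c\in C$ and $y\in P_c$. A triple is *connected* if it spans at least two edges of this graph.

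**Theorem 3.1.** *Every Condorcet domain $D$ over $m$ candidates has a star system $(P_c)_{c\in C}$ and a subdomain $D'\subseteq D$ such that:*

*(a) all but at most $6\varepsilon^2m^3$ connected triples satisfy a never-middle condition in $D$, and*

*(b)* $\displaystyle\text{out-div}(D)=\frac{2}{m^2}\,\mathbb E\max_{v\in D'}\sum_{c\in C}|P_c|\,s_c(v)\,x_c+O(\varepsilon)$.

*Proof sketch.* If the order of some pair constrains the orders of many other pairs, we split the domain according to this pair, and we repeat. This is a version of the graph container method of Kleitman and Winston [1982]. It produces only $2^{o(m)}$ parts, so by concentration some part $D'$ is almost as diverse as $D$.

Among the pairs whose order varies within $D'$, few constrain each other. An argument on five candidates then shows that two such pairs with a common candidate almost always span a never-middle triple. Finally, double counting shows that all but $O(\varepsilon m^2)$ of these pairs form a star system. ∎

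Note that part (a) concerns the whole domain $D$, which may satisfy far fewer never-middle conditions than $D'$. Viewing a Condorcet domain through implications between its pairs is in the spirit of Puppe and Slinko [2019] and Gao and Peng [2026].

## 4 Asymptotic Bounds on Outer Diversity

We now apply Theorem 3.1, first to never-middle conditions and then to the number of votes.

### 4.1 Never-Middle Conditions

For $\beta\in(0,1]$, cut the unit interval into $t=\lfloor1/\beta\rfloor$ pieces of length $\beta$ and one piece of length $\rho=1-t\beta$. Let
$$p(\beta)=t\beta^2+\rho^2,\qquad q(\beta)=t\beta^3+\rho^3,$$
and let $p(0)=q(0)=0$. Both functions are continuous and strictly increasing from $0$ to $1$. We define $\Phi\colon[0,1]\to[0,\frac12]$ by
$$\Phi\big(q(\beta)\big)=p(\beta)/2.$$
In particular, $\Phi(\nu)=(1+2\nu)/6$ for $\nu\ge1/4$. For all $\nu$ we have $\Phi(\nu)\le\sqrt\nu/2$, with equality at $\nu=1,\frac14,\frac19,\frac1{16},\dots$

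**Theorem 4.1.** *Every Condorcet domain $D$ over $m$ candidates satisfies*
$$\text{out-div}(D)\le\Phi(\mathrm{nm}(D))+O(\varepsilon_m).$$

The idea is that, by Theorem 3.1, high diversity forces the graph of the star system to be dense. A dense graph has many connected triples, and the sharp count follows from the triangle density theorem of Razborov [2008], applied to the complement graph.

In $\mathrm{SP}_m$, each member of each triple is ranked in the middle by some vote, so $\mathrm{nm}(\mathrm{SP}_m)=0$. Hence the two endpoints of $\Phi$ give the following.

**Corollary 4.2.** *We have $\text{out-div}(\mathrm{SP}_m)=O(\varepsilon_m)$. Every Condorcet domain over $m$ candidates has outer diversity at most $\frac12+O(\varepsilon_m)$.*

Next, we show that $\Phi$ cannot be lowered at any point, and that it is the only asymptotic restriction, even for maximal domains.

**Theorem 4.3.** *Let $\nu\in[0,1]$.*

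*(a) For every $m\geq 3$ there is a maximal Condorcet domain $D$ over $m$ candidates with $\mathrm{nm}(D)\le\nu$ and $\text{out-div}(D)\ge\Phi(\nu)-\frac{3}{2m}$.*

*(b) There are maximal Condorcet domains $D_m$ over $m$ candidates with $\mathrm{nm}(D_m)\to\nu$ and $\text{out-div}(D_m)\to\delta$ if and only if $0\le\delta\le\Phi(\nu)$.*

For part (a), we place $t$ caterpillars of relative size $\beta$ and one of relative size $\rho$ one above another, and we join them by never-bottom conditions. For part (b), we replace a portion of each caterpillar with a balanced tree.

### 4.2 Domain Size

Define
$$\Lambda(\lambda)=\int_0^1\!\!\int_0^1\ln\cosh(\lambda\tau x)\,dx\,d\tau,\qquad \Psi(\alpha)=\inf_{\lambda>0}\frac{2\,(\alpha\ln2+\Lambda(\lambda))}{\lambda}.$$
As we verify in Appendix A.4, $\Psi$ increases continuously and strictly from $\Psi(0)=0$ to $\Psi(1)=\frac12$, and it is constant afterwards.

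**Theorem 4.4.** *Let $\alpha\ge0$.*

*(a) Every Condorcet domain $D$ over $m$ candidates with $|D|\le2^{\alpha m}$ satisfies $\text{out-div}(D)\le\Psi(\alpha)+O(\varepsilon_m)$.*

*(b) For fixed $\alpha$, there are domains $D_m\subseteq\mathrm{GS/cat}_m$ with $|D_m|\le2^{\alpha m}$ and $\text{out-div}(D_m)\to\Psi(\alpha)$.*

The upper bound uses the fact that the caterpillar has the most unequal star sizes among all star systems. The lower bound is the random coding argument of Shannon [1959], applied within the caterpillar.

Since both curves are strictly increasing on $[0,1]$, Theorems 4.1 and 4.4 have the following consequence.

**Corollary 4.5.** *If $D_m$ are Condorcet domains over $m$ candidates and $\text{out-div}(D_m)\to\frac12$, then $\mathrm{nm}(D_m)\to1$ and $|D_m|\ge2^{(1-o(1))m}$.*

## 5 Conclusions

The correlation that Faliszewski et al. [2026b] observed for six candidates has a precise, one-sided counterpart for large candidate sets. With never-middle conditions on a fraction $\nu$ of the triples, the possible limits of outer diversity are exactly the numbers from $0$ to $\Phi(\nu)$. The number of votes imposes a second tight bound.

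Three questions remain. First, our domains for Theorem 4.4(b) need not be maximal, and we do not know the analogue of $\Psi$ for maximal ones. Second, we have no reason to think that the error term $O(\varepsilon_m)$ is optimal. Third, our methods do not settle whether the caterpillar is the most diverse Condorcet domain for each particular $m$.

## A Missing Proofs

### A.1 Proof of Theorem 3.1

Fix a Condorcet domain $D$. A pair is *free* in a subdomain if both of its orders occur there. Two distinct pairs that are free in $D$ appear in $D$ in two, three, or four combinations of orders. We call them, respectively, *tied*, *nested*, or *independent*. Tied and nested pairs are called *dependent*.

These relations always refer to the whole domain $D$. The orders of two tied pairs determine each other, so in every subdomain either both pairs are free or neither is.

**Lemma A.1.** *If $ca$ and $cb$ are free in $D$ and not nested, then the triple $\{a,b,c\}$ satisfies a never-middle condition.*

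*Proof.* If $v_{ca}=v_{cb}$ for all $v\in D$, then $c$ is never-middle. Otherwise, both $a\succ c\succ b$ and $b\succ c\succ a$ occur. If the pairs are tied, then these are the only orders, so $a$ is never-middle. If they are independent, then $c$ takes all three positions, and each of $a$ and $b$ is sometimes first and sometimes last. The only remaining never conditions say that $a$ or $b$ is never-middle. ∎

**Lemma A.2.** *Let $a,b,c_1,c_2,c_3$ be distinct candidates. Suppose that $c_ia$ and $c_ib$ are nested for each $i$, and that the missing value of $(v_{c_ia},v_{c_ib})$ is the same for each $i$. Then $c_ia$ and $c_jb$ are dependent for some $i\ne j$.*

*Proof.* Suppose that $c_ia$ and $c_jb$ are independent for all $i\neq j$.

If the missing value is $(+1,+1)$, take a vote with $c_1\succ a$ and $c_2\succ b$. It must have $b\succ c_1\succ a\succ c_2\succ b$, which is impossible. The value $(-1,-1)$ is excluded symmetrically.

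After possibly exchanging $a$ and $b$, the missing value is therefore $(+1,-1)$. So in every vote
$$c_i\succ a\ \Rightarrow\ c_i\succ b,\qquad\text{equivalently,}\qquad b\succ c_i\ \Rightarrow\ a\succ c_i. \tag{3}$$
Let $c,d$ be distinct members of $\{c_1,c_2,c_3\}$. By independence and (3), $D$ contains:

- a vote with $c\succ\{a,b\}\succ d$ (require $c\succ a$ and $b\succ d$),
- a vote with $d\succ\{a,b\}\succ c$ (require $d\succ a$ and $b\succ c$), and
- a vote with $a\succ\{c,d\}$ (require $a\succ c$ and $b\succ d$).

We claim that no vote ranks both $c$ and $d$ above $a$. Otherwise $ac$ and $ad$ are independent, so by Lemma A.1 one of $c,d$ is never-middle in $\{a,c,d\}$. By symmetry, let it be $c$. Then $v_{ca}=v_{cd}$ for all $v\in D$.

A vote with $a\succ c$ and $b\succ d$ now has $b\succ d\succ c$. A vote with $a\succ c\succ b$, which exists because only $(+1,-1)$ is missing, has $d\succ c\succ b$. The first vote on our list has $c\succ b\succ d$. These three orders together violate every never condition on $\{b,c,d\}$, which proves the claim.

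Reversing all votes and exchanging $a$ with $b$ preserves our assumptions. So, likewise, no vote ranks both $c$ and $d$ below $b$.

Now let $(i,j,k)$ be any permutation of $(1,2,3)$, and take a vote with $c_i\succ a$ and $b\succ c_k$. By the two claims, it has $c_i\succ a\succ c_j\succ b\succ c_k$. Thus all six orders of $\{c_1,c_2,c_3\}$ occur, a contradiction. ∎

The next two lemmas let us pass to a subdomain with few dependencies.

**Lemma A.3.** *For each $\Delta\ge1$, we can partition $D$ into at most $m^{2m^2/\Delta}$ parts so that every pair that is free in a part is dependent with at most $\Delta$ other pairs that are free in this part.*

*Proof.* We start with the single part $D$. While some part has a free pair $e$ that violates the requirement, we split this part into two according to the order of $e$. Each free pair that is dependent with $e$ stops being free in at least one of the two new parts. So in one of them more than $\Delta/2$ pairs stop being free. We mark that part and leave the other one unmarked.

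This process builds a binary tree. A path from the root to a leaf has at most $\binom m2$ steps, because each step fixes the pair used for splitting. At most $\ell=\lfloor m^2/\Delta\rfloor$ of these steps lead to marked parts. Paths to distinct leaves have distinct sets of marked positions, since they differ at the step where they separate. Hence there are at most $\big(\binom m2+1\big)^\ell\le m^{2\ell}$ leaves. ∎

**Lemma A.4.** *If $D=D_1\cup\dots\cup D_N$, then $\text{out-div}(D)\le\max_i\text{out-div}(D_i)+\sqrt{8\ln N/m}$.*

*Proof.* Let $f_i=\max_{v\in D_i}\langle u,v\rangle/\binom m2$. Changing one utility affects at most $m-1$ pairs, so it changes $f_i$ by at most $4/m$. The bounded differences inequality in its exponential moment form [McDiarmid, 1989] gives
$$\mathbb E\,e^{\lambda(f_i-\mathbb Ef_i)}\le e^{\lambda^2m(4/m)^2/8}=e^{2\lambda^2/m}\qquad\text{for all }\lambda>0.$$
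Summing over $i$ and using Jensen's inequality, we get $\mathbb E\max_i(f_i-\mathbb Ef_i)\le\ln N/\lambda+2\lambda/m$. It remains to take the infimum over $\lambda$. ∎

We are ready to prove the theorem. If $\varepsilon^2\ge1/2$, then empty sets $P_c$ suffice, so assume that $\varepsilon^2<1/2$. We apply Lemma A.3 with $\Delta=\varepsilon^4m^2\ge1$. The logarithm of the number of parts is at most $2\ln m/\varepsilon^4=2\varepsilon^2m$. By Lemma A.4, some part $D'$ satisfies
$$\text{out-div}(D')\le\text{out-div}(D)\le\text{out-div}(D')+4\varepsilon. \tag{4}$$
Let $G$ be the graph on $C$ whose edges are the pairs that are free in $D'$. A *cherry* is a set of two edges of $G$ with a common endpoint.

**Step 1: there are at most $6\varepsilon^2m^3$ nested cherries.** Fix a pair $ab$, with its members in a fixed order, and a value $\mu\in\{\pm1\}^2$. Let $n=n(ab,\mu)$ be the number of candidates $c$ such that $\{ca,cb\}$ is a nested cherry with missing value $\mu$.

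Join two such candidates $c,d$ if $ca$ is independent of $db$ and $da$ is independent of $cb$. By Lemma A.2, the resulting graph has no triangle, so by Mantel's theorem it has at most $n^2/4$ edges. Hence at least $n(n-2)/4$ pairs $cd$ are not joined. Each of them yields a set of two disjoint dependent edges of $G$.

There are at most $\binom m2\Delta/2\le m^2\Delta/4$ such sets. Each arises at most four times, because choosing one endpoint from each of its edges to form $ab$ determines $cd$ and $\mu$. Summing over the at most $2m^2$ choices of $(ab,\mu)$, we get
$$\sum n(n-2)\le4m^2\Delta,\qquad\text{and so}\qquad\sum(n-1)^2\le6m^2\Delta.$$
By the Cauchy–Schwarz inequality,
$$\sum n\le2m^2+\sqrt{2m^2\cdot6m^2\Delta}\le6m^2\sqrt\Delta=6\varepsilon^2m^3.$$

By Lemma A.1, part (a) now holds for every star system whose graph is contained in $G$.

**Step 2: choosing the stars.** We partition the neighbors of each candidate $c$ in $G$ into *groups at $c$*. Two neighbors $y,z$ are in the same group if $v_{cy}=v_{cz}$ for all $v\in D$, that is, if $c$ is never-middle in $\{c,y,z\}$. A group is *large* if it has at least $\varepsilon m$ members. Let $P_c$ be any large group at $c$, or the empty set if there is none.

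Suppose that $Q$ is another large group at $c$, and fix $y_0\in P_c$ and $z_0\in Q$. The relation between $cy$ and $cz$ is the same for all $y\in P_c$ and $z\in Q$. We claim that these pairs are nested.

If not, then by Lemma A.1 each triple $\{c,y,z\}$ has a never-middle candidate. This candidate is not $c$, so $yz$ is tied with $cy_0$ or with $cz_0$. In particular, $yz$ is an edge of $G$. By the choice of $D'$, there are at most $2\Delta$ such edges. Thus $\varepsilon^2m^2\le|P_c||Q|\le2\varepsilon^4m^2$, which contradicts $\varepsilon^2<1/2$.

So each edge $cz$, where $z$ lies in a large group at $c$ other than $P_c$, forms at least $\varepsilon m$ nested cherries with the edges from $c$ to $P_c$. These cherries are distinct for distinct $(c,z)$. By Step 1, there are at most $6\varepsilon m^2$ such edges.

**Step 3: few edges avoid large groups.** Call an edge $cy$ of $G$ *light* if neither the group of $y$ at $c$ nor the group of $c$ at $y$ is large. Let $L$ be the number of light edges. By convexity, they form at least $L(2L/m-1)$ cherries.

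Consider such a cherry that is not nested. By Lemma A.1, its triple has a never-middle candidate $z$. At least one of the two pairs at $z$ belongs to the cherry, so it is a light edge. The other pair is tied with it, so it is also an edge of $G$, and the two other candidates lie in the same group at $z$.

Hence the triple consists of a light edge and a member of one of the two groups associated with this edge. There are at most $2\varepsilon mL$ such triples, each with at most three cherries. Together with Step 1, this gives
$$L(2L/m-1)\le6\varepsilon^2m^3+6\varepsilon mL.$$
Write $L=\kappa\varepsilon m^2$. As $\varepsilon m\ge1$, we obtain $2\kappa^2\le6+7\kappa$, so $\kappa\le5$.

**Step 4: computing outer diversity.** By Steps 2 and 3, all but at most $11\varepsilon m^2$ edges of $G$ have the form $cy$ with $y\in P_c$. Whenever both $y\in P_c$ and $c\in P_y$, we drop one of these two memberships. The result is a star system of $D$ with the same edges, and it satisfies (a).

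The pairs that are not edges of $G$ make the same contribution $Y(u)$ to $\langle u,v\rangle$ for all $v\in D'$, and $\mathbb EY(u)=0$. For all $u$ and all $v\in D'$,
$$\Big|\langle u,v\rangle-Y(u)-\sum_{c}s_c(v)\sum_{y\in P_c}u_{cy}\Big|\le11\varepsilon m^2.$$
By (1), replacing each inner sum with $|P_c|x_c$ changes the expected maximum over $v\in D'$ by at most $m^{3/2}\le\varepsilon m^2$. We divide by $\binom m2$ and note that replacing $1/\binom m2$ with $2/m^2$ causes an error of $O(1/m)$. Part (b) now follows from (4). ∎

### A.2 Proof of Theorem 4.1

We begin with a continuity estimate. For $\frac1{t+1}<\beta<\frac1t$ we have $\rho<\beta$, and
$$p'(\beta)=2t(\beta-\rho),\qquad q'(\beta)=3t(\beta^2-\rho^2).$$
Since $q(\beta)\le\beta^2$, at $\nu=q(\beta)$ we get $\Phi'(\nu)=\frac1{3(\beta+\rho)}\le\frac1{3\sqrt\nu}$. By integration,
$$0\le\Phi(\nu')-\Phi(\nu)\le\tfrac23\sqrt{\nu'-\nu}\qquad\text{for }0\le\nu\le\nu'\le1. \tag{5}$$

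We use the following form of the triangle density theorem. It is usually stated for graphs whose order tends to infinity. The version for a fixed graph follows by taking its blow-ups.

**Theorem A.5** (Razborov [2008]). *Sample vertices of a graph uniformly and independently. If two sampled vertices are adjacent with probability $1-p(\beta)$, then three sampled vertices form a triangle with probability at least $1-3p(\beta)+2q(\beta)$.*

The two expressions are the edge and triangle densities of the complete multipartite graph with $t$ parts of relative size $\beta$ and one part of relative size $\rho$.

Take the star system from Theorem 3.1, and let $e=\sum_c|P_c|$ be the number of edges of its graph. As $\mathbb E|x_c|=\frac12$, part (b) gives
$$\text{out-div}(D)\le e/m^2+O(\varepsilon). \tag{6}$$

Let $H$ be the complement of this graph, and choose $\beta$ with $p(\beta)=(2e+m)/m^2$. Sample three candidates uniformly and independently. Let $Z$ count how many of the three pairs of samples are adjacent in $H$, so that $\mathbb EZ=3(1-p(\beta))$.

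Checking $Z=0,1,2,3$ shows that $\mathbf 1[Z\le1]\ge1-\frac Z2+\frac12\mathbf 1[Z=3]$. Hence, by Theorem A.5,
$$\mathbb P(Z\le1)\ge1-\tfrac32\big(1-p(\beta)\big)+\tfrac12\big(1-3p(\beta)+2q(\beta)\big)=q(\beta).$$

If $Z\le1$, then either two samples coincide or the samples form a connected triple. So Theorem 3.1(a) gives
$$q(\beta)\le 3/m+\mathrm{nm}(D)+36\varepsilon^2.$$
By (5),
$$e/m^2\le p(\beta)/2=\Phi(q(\beta))\le\Phi(\mathrm{nm}(D))+O(\varepsilon).$$
Together with (6), this proves the theorem. ∎

### A.3 Proof of Theorem 4.3

Partition $C$ into nonempty blocks $B_1,\dots,B_r$ of sizes $m_1,\dots,m_r$. Let $T_i$ be a binary tree with leaf set $B_i$, and let $w$ be the concatenation of the frontiers of $T_1,\dots,T_r$. A pair or a triple is *mixed* if it is not contained in one block.

The *stack* of $T_1,\dots,T_r$ is the domain of all votes $v$ such that:

- the restriction of $v$ to each $B_i$ belongs to $\mathrm{GS}(T_i)$, and
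- in each mixed triple, the candidate that is first in $w$ is not last in $v$.

**Lemma A.6.** *The stack $D$ is a maximal Condorcet domain with $\mathrm{nm}(D)=\sum_i\binom{m_i}3/\binom m3$. Moreover,*
$$0\le\binom m2\text{out-div}(D)-\sum_{i\colon m_i\ge2}\binom{m_i}2\text{out-div}(\mathrm{GS}(T_i))\le2m.$$

*Proof.* Every triple satisfies a never condition, so $D$ is a Condorcet domain. It contains the following two kinds of votes.

1. Concatenations of votes from $\mathrm{GS}(T_1),\dots,\mathrm{GS}(T_r)$, in this order.
2. Votes obtained from $w$ by reordering one block $B_j$ according to a vote from $\mathrm{GS}(T_j)$, and then moving the first candidate $z$ of this block up by any number of positions. We call this *raising* $z$. Every candidate is first in some vote of its block's domain, so every candidate can be raised.

Membership is clear for the first kind. For the second, suppose that $a$ is first in $w$ within a mixed triple, but last in the new vote. Only $z$ can precede a candidate from an earlier block. So the triple consists of $a$, $z$, and another candidate from the block of $a$, and this block precedes $B_j$. But this block is ordered as in $w$, so $a$ is not last.

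Now let $a,b,z$ be any mixed triple, listed in the order of $w$. The vote $w$ gives the order $abz$. Raising $z$ to just below $a$ gives $azb$, and raising it to the top gives $zab$. We get $baz$ by reversing the block of $a$ if this block contains $b$, and by raising $b$ to the top otherwise. Each of the three candidates is in the middle of one of these orders. So the never-middle triples are exactly those within blocks.

We have shown that every triple appears in four orders, which is the most that a never condition allows. Thus every vote in a Condorcet domain containing $D$ satisfies the same never conditions as $D$. Within $B_i$, these conditions force the leaves below each node of $T_i$ to be consecutive. So such a vote belongs to $D$, and $D$ is maximal.

Finally, in a vote $v\in D$ each candidate is below at most one candidate from later blocks. So $v$ and $w$ disagree on at most $m$ mixed pairs, and the contributions of mixed pairs to $\langle u,v\rangle$ and to $\langle u,w\rangle$ differ by at most $2m$. The latter contribution has mean zero. This gives the upper bound. The lower bound holds because votes of the first kind agree with $w$ on mixed pairs and can be optimized in each block separately. ∎

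**Part (a).** Let $\nu=q(\beta)$. We take $t$ blocks of size $\lfloor\beta m\rfloor$ and one of size $\lfloor\rho m\rfloor$, discard the empty ones, and put each remaining candidate in its own block. For $\nu=0$, all blocks are singletons. Let $D$ be the stack of caterpillars on these blocks.

By Lemma A.6,
$$\mathrm{nm}(D)\le\sum_{i\colon m_i\ge3}(m_i/m)^3\le\nu.$$
For each $y\ge0$ we have $\lfloor y\rfloor(\lfloor y\rfloor-1)\ge y^2-3y$. So Lemma A.6 and (2) give
$$\text{out-div}(D)\ge\sum_i\frac{m_i(m_i-1)}{2m^2}\ge\frac{p(\beta)}2-\frac3{2m}=\Phi(\nu)-\frac3{2m}.$$

**Part (b).** Necessity follows from Theorem 4.1 and the continuity of $\Phi$. For sufficiency, write $\delta=(1-\gamma^2)\Phi(\nu)$ with $\gamma\in[0,1]$. We use the blocks from part (a), so that $\mathrm{nm}(D_m)\to\nu$.

In each caterpillar, with $n$ leaves, we replace a subtree that has $\max(1,\lfloor\gamma n\rfloor)$ leaves by a balanced tree. The contributions of the nodes above this subtree do not change. So, by (2), outer diversity of the resulting GS domain tends to $(1-\gamma^2)/2$ as $n\to\infty$. By Lemma A.6, outer diversity of the stack tends to $(1-\gamma^2)p(\beta)/2=\delta$. ∎

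### A.4 Proof of Theorem 4.4

We first describe $\Psi$. Let $I(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$. This is the average of $y\tanh y-\ln\cosh y$ over $y=\lambda\tau x$, where $(\tau,x)\in[0,1]^2$. So, as $\lambda$ goes from $0$ to $\infty$, $I(\lambda)$ increases continuously and strictly from $0$ to $\ln2$. Similarly, $\Lambda'(\lambda)$ is the average of $\tau x\tanh(\lambda\tau x)$, and it increases continuously and strictly from $0$ to $\frac14$.

The derivative of $(\alpha\ln2+\Lambda(\lambda))/\lambda$ is $(I(\lambda)-\alpha\ln2)/\lambda^2$. Hence $\Psi(0)=0$, and $\Psi(\alpha)=\frac12$ for $\alpha\ge1$. For $0<\alpha<1$, we have $\Psi(\alpha)=2\Lambda'(\lambda)$ at the unique $\lambda$ with $I(\lambda)=\alpha\ln2$. This proves the properties stated in Section 4.2. It also shows that, for all $\alpha>0$,
$$\Psi(\alpha)=\sup\{2\Lambda'(\lambda):\lambda>0,\ I(\lambda)<\alpha\ln2\}. \tag{7}$$

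**Part (a).** Take $(P_c)$ and $D'$ from Theorem 3.1. Let $\tau_c=|P_c|/m$ and $M=\max_{v\in D'}\sum_c\tau_cs_c(v)x_c$, so that
$$\text{out-div}(D)=\tfrac2m\,\mathbb EM+O(\varepsilon).$$

Fix $\lambda>0$ and condition on all the values $|x_c|$. The signs of the utilities remain independent and uniform. So the conditional expectation of $e^{\lambda M}$ is at most $|D|\prod_c\cosh(\lambda\tau_c|x_c|)$. We apply Jensen's inequality conditionally and then average, to get
$$\lambda\,\mathbb EM\le\alpha m\ln2+\sum_cF(\tau_c),\qquad\text{where }F(\tau)=\int_0^1\ln\cosh(\lambda\tau x)\,dx.$$

Any $j$ candidates belong to $\sum_{i=1}^j(m-i)$ pairs in total, and each pair lies in at most one star. So the sum of the $j$ largest values $|P_c|$ is at most $\sum_{i=1}^j(m-i)$. In other words, $(|P_c|)_{c\in C}$ is weakly majorized by $(m-1,\dots,1,0)$.

Sums of an increasing convex function respect weak majorization [Marshall et al., 2011], and $F$ is increasing and convex. Therefore
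$$\sum_cF(\tau_c)\le\sum_{i=0}^{m-1}F(i/m)\le m\Lambda(\lambda).$$
Thus $\frac2m\mathbb EM\le2(\alpha\ln2+\Lambda(\lambda))/\lambda$ for every $\lambda>0$, which proves (a).

**Part (b).** For $\alpha=0$ a single vote suffices, so let $\alpha>0$. Name the candidates $0,\dots,m-1$. For $s\in\{\pm1\}^m$, let $v^s$ be the vote that ranks each $i$ above all of $0,\dots,i-1$ if $s_i=+1$, and below all of them otherwise. These votes form $\mathrm{GS/cat}_m$.

Let $y_i=(i/m)x_i$. By (1), each nonempty $S\subseteq\{\pm1\}^m$ satisfies
$$\text{out-div}(\{v^s:s\in S\})=\frac2m\,\mathbb E\max_{s\in S}\sum_is_iy_i+O(m^{-1/2}). \tag{8}$$

Fix $\lambda,\eta>0$ such that $R=I(\lambda)+(\lambda+1)\eta<\alpha\ln2$. Given the utilities $x$, consider the product distribution
$$Q_x(s)=2^{-m}\exp\Big(\lambda\sum_is_iy_i-\sum_i\ln\cosh(\lambda y_i)\Big)$$
and the set
$$A_x=\Big\{s:\Big|\frac1m\sum_is_iy_i-\Lambda'(\lambda)\Big|\le\eta\Big\}.$$

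Draw $x$, and then draw $s$ from $Q_x$. The pairs $(s_i,y_i)$ are independent and bounded, and $\mathbb E\,s_iy_i=\mathbb E\,y_i\tanh(\lambda y_i)$. By Chebyshev's inequality and convergence of Riemann sums, we have, in probability,
$$\frac1m\sum_is_iy_i\to\Lambda'(\lambda),\qquad\frac1m\sum_i\ln\cosh(\lambda y_i)\to\Lambda(\lambda).$$
So, with probability $1-o(1)$ over $x$, both $Q_x(A_x)\ge\frac12$ and $\frac1m\sum_i\ln\cosh(\lambda y_i)\ge\Lambda(\lambda)-\eta$ hold. For such $x$, every $s\in A_x$ has $Q_x(s)\le2^{-m}e^{Rm}$. Hence $|A_x|/2^m\ge\frac12e^{-Rm}$.

Let $S$ consist of $\lfloor2^{\alpha m}\rfloor$ uniformly random sign vectors, drawn independently of each other and of $x$. Since $R<\alpha\ln2$, the set $S$ meets $A_x$ with probability $1-o(1)$. As $|\sum_is_iy_i|\le m$ always holds, the average of (8) over $S$ is at least $2(\Lambda'(\lambda)-\eta)-o(1)$.

Finally, let $D_m$ be a most diverse subdomain of $\mathrm{GS/cat}_m$ with at most $2^{\alpha m}$ votes. Letting $\eta\to0$ and using (7), we obtain $\liminf_m\text{out-div}(D_m)\ge\Psi(\alpha)$. Part (a) gives the matching upper bound. ∎
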